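\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ams}{\mathrm{AMS}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\breg}{b_{\mathrm{reg}}}
\newcommand{\poly}{\mathrm{poly}}

\title{The complexity of optimizing AMS over linear cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of maximizing approximate median significance (AMS) when the background is Gaussian in $\R^d$ and the signal distribution is arbitrary. The goal is to reach a fraction $1-\varepsilon$ of the AMS of the best linear cut with background efficiency at least $\beta$. A cascade of logistic fits achieves this in time $d^{O(k)}2^{\poly(k)}$, where $k=1/\varepsilon+\log(1/\beta)$, whatever the signal-to-background ratio. The exponent of $d$ is optimal, up to a constant factor, for statistical query algorithms. Classification accuracy requires an exponent of order $1/\varepsilon^2$, so AMS is the easier objective; the reason is the curvature of its level sets. The usual two-stage procedure misses this advantage: logistic regression on a fixed feature map, followed by optimal threshold tuning, needs $d^{\Omega(1/\varepsilon^2)}$ features even with unlimited data.
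\end{abstract}

\section{Introduction}

A search for a new particle selects a region of feature space and counts the events in it. The quality of the region is measured by its approximate median significance (AMS) \cite{Cowan}, the objective of the Higgs Boson Machine Learning Challenge \cite{HiggsML}. The standard method fits a score by logistic loss minimization and then tunes a threshold. Kot{\l}owski \cite{K14} justified it by bounding the AMS regret through a cost-sensitive classification regret, and the latter through the logistic regret.

That bound is informative when the score is nearly optimal among \emph{all} functions, which in high dimension cannot be expected of a general signal. The question remains what can be guaranteed efficiently relative to a given family of cuts, and whether anything is lost by treating the task as ordinary classification. We answer both questions for linear cuts over a Gaussian background, with no assumption on the signal.

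\begin{enumerate}
\item A fraction $1-\varepsilon$ of the best AMS among cuts of background efficiency at least $\beta$ can be reached in time $d^{O(k)}2^{\poly(k)}$, where $k=1/\varepsilon+\log(1/\beta)$.
\item Every statistical query algorithm has complexity $d^{\Omega(k)}$.
\item Already for $\beta=1/3$, logistic regression on fixed features with a tuned threshold needs $d^{\Omega(1/\varepsilon^2)}$ features.
\end{enumerate}

The exponent $1/\varepsilon$ has a simple explanation. Suppose that the best cut is tilted by an angle $\alpha$ from our current direction, and that moments of degree $k$ do not reveal the tilt. The best cut can then be imitated by a cut along our direction with a \emph{random} threshold, of spread $\alpha$, loosened by $\alpha/\sqrt k$. Loosening costs about $\alpha/\sqrt k$. The spread \emph{gains} about $\alpha^2$, because the level sets of AMS are curved. The net loss is $O(1/k)$ for every $\alpha$. A linear metric has no such gain, and loses $1/\sqrt k$.

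\paragraph{Related work.}
Surrogate bounds for other non-decomposable metrics are given in \cite{KD,MMZ}. Mackey and Bryan \cite{MB} proposed optimizing AMS by a cascade that alternates between classification and updating the class weights. Our cascade is different, as it updates the features, and it has a global guarantee.

For accuracy under Gaussian marginals, halfspaces are agnostically learnable in time $d^{O(1/\varepsilon^2)}$ \cite{KKMS,DKN}, which is optimal for statistical queries \cite{DKPZ}. Recent work gives proper learners \cite{TV}, including one with error $(1+\eta)\mathrm{OPT}+\varepsilon$ and dimension exponent $O(1/\eta^2)$ \cite[Theorem 5.3]{PTAS}. These exponents are at least quadratic in the inverse precision. To our knowledge, no smaller exponent and no matching lower bound were known for AMS.

Several of our tools come from this literature. The random walk on directions, driven by moments in thin slabs and restarted many times, is from \cite{DKKTZ22}. Averaging a halfspace over an undetected direction appears in \cite{DKKTZ21}, and within slabs in \cite{PTAS}. Our logistic fit acts as a soft polynomial outlier filter \cite{DKS18,KSTV}, and one-sided polynomial approximation is used for learning in \cite{KT}. The step that lowers the exponent is Lemma~\ref{lem:gain}. The lower bounds use the hidden direction method of \cite{DKS17}. Other limitations of surrogate minimization over fixed features are proved in \cite{DLS,Ji}. Ours builds on Owen's observation that logistic regression sees a very rare class only through its feature means \cite{Owen}.

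\paragraph{Outline.}
Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:main} presents the cascade and the results. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the longer proofs. Section~\ref{sec:general} treats other metrics.

\section{Problem Setting}
\label{sec:setting}

\paragraph{Signal, background and classifiers.}
Events are points of $\R^d$, $d\ge2$. The background distribution is $\gamma=N(0,I_d)$; any known nondegenerate Gaussian can be brought to this form. The signal distribution $S$ is unknown and arbitrary, and need not have a density. We write $\gamma(g)$ and $S(g)$ for the expectations of a function $g$. The expected yields $N_s,N_b>0$ and a regularizer $\breg\ge0$ are given. A \emph{classifier} $h\colon\R^d\to\{0,1\}$ is identified with the set it selects, and
\[
s(h)=N_sS(h),\qquad b(h)=N_b\gamma(h)+\breg .
\]
A \emph{linear cut} is a classifier $\one[w\cdot x\ge t]$ with $|w|=1$.

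\paragraph{AMS and the benchmark.}
Let $\ams(h)=\ams(s(h),b(h))$, where
\[
\ams(s,b)=\sqrt{2bA(s/b)},\qquad A(\rho)=(1+\rho)\log(1+\rho)-\rho .
\]
At $b=0$ we take the limit as $b\to0$. AMS increases in $s$ and decreases in $b$. For $\beta\in(0,1/2]$ the benchmark is
\[
\ams^*_\beta=\sup\{\ams(h): h\text{ is a linear cut with }\gamma(h)\ge\beta\}.
\]
The learner may output any classifier.

\paragraph{Logistic loss.}
Up to normalization, the expected logistic loss of a score $f$ considered in \cite{K14} is
\[
L_{\log}(f)=N_s\,S\big(\log(1+e^{-f})\big)+N_b\,\gamma\big(\log(1+e^{f})\big).
\]

\paragraph{Statistical queries.}
A statistical query (SQ) algorithm \cite{Kearns} submits functions $\chi\colon\R^d\to[-1,1]$ and receives $S(\chi)$ up to an additive tolerance $\tau$. It can be simulated with $O(Q\tau^{-2}\log (2Q))$ signal events if it makes $Q$ queries. Running time counts real arithmetic operations, evaluations of standard functions, and random draws.

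\paragraph{Notation.}
The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_r$ are taken under the standard Gaussian measure, and $\|\cdot\|=\|\cdot\|_2$. The standard normal density, distribution function and tail are $\varphi,\Phi,\tail$. The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants. A polynomial $P$ of degree at most $k$ satisfies
\begin{equation}\label{eq:hyper}
\|P\|_4\le6^k\|P\|_1,\qquad \gamma(|\nabla P|^2)\le k\|P\|^2,
\end{equation}
by hypercontractivity and the Hermite expansion, respectively \cite{OD}.

\section{Main Result}
\label{sec:main}

Let $k\ge C_0(1+\log(1/\beta))$ be an even integer, where $C_0$ is a large absolute constant. Split $\R$ into $M=\lceil k^2/\beta\rceil$ intervals $J$ of equal Gaussian mass. A unit vector $u$ defines the \emph{slabs} $\{x:u\cdot x\in J\}$. Let $\F_u$ be the space of functions that on each slab $J$ equal a polynomial $f_J$, of degree at most $k$, in the projection of $x$ onto $u^\perp$. Let $\Omega=\{|x|^2\le3(d+k)\}$. The chi-square tail bound gives $\gamma(\Omega^c)\le e^{-k}$.

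One \emph{run} of the cascade draws $u$ uniformly from the sphere and $\lambda$ uniformly from $\{2^{-i}:0\le i\le k\}$. It then performs $k^{10}$ stages of the following form.
\begin{enumerate}
\item \emph{Fit.} Find $f\in\F_u$ at which the gradient, in the space $(\F_u,\|\cdot\|)$, of
\begin{equation}\label{eq:objective}
\frac12\|f\|^2+\frac\lambda k\,S\Big(\one_\Omega\log\big(1+e^{k(2-f)}\big)\Big)
\end{equation}
has norm at most $e^{-k^2}$. Put $R=\{f\ge1\}\cup\Omega^c$.
\item \emph{List.} Record the classifiers $\{f\ge2^{-i}\}$ for $0\le i\le k$. For each $0\le j\le M$, also record the union of $R$ with the $j$ highest slabs.
\item \emph{Turn.} Draw a slab $J$ uniformly, a standard Gaussian point $\xi\in u^\perp$, and $\tau$ uniformly from $[-1,1]$. Let $n=\nabla f_J(\xi)/|\nabla f_J(\xi)|$, or $n=0$ if the gradient vanishes. Replace $u$ by $(u+\tau n)/|u+\tau n|$.
\end{enumerate}
The cascade makes $\lceil e^{k^{14}}\rceil$ independent runs and returns all recorded classifiers. The list always contains $h\equiv1$.

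This is an SQ algorithm with running time and inverse tolerance $d^{O(k)}2^{\poly(k)}$. Indeed, $\F_u$ has an orthonormal basis of $(dk)^{O(k)}$ functions, each equal to $\sqrt M$ times a slab indicator times a Hermite polynomial. These are bounded by $(dk)^{O(k)}$ on $\Omega$. Hence the gradient of \eqref{eq:objective} can be estimated by statistical queries, and it is $L$-Lipschitz with $L=(dk)^{O(k)}$. The objective is nonnegative and is at most $3$ at $f=0$. Gradient descent with step $1/L$ and gradient error $e^{-k^2}/4$ therefore completes the fit in $O(Le^{2k^2})$ steps.

The cascade makes no reference to AMS. Its guarantee involves the curves
\[
\Gamma(y)=\min\Big\{\max(1,\sqrt y),\ 1+\kappa\big((1-\omega+\omega y)^{3/4}-1\big)\Big\},\qquad y\ge0,
\]
with parameters $\kappa\in[0,2/3]$ and $\omega\in(0,1]$. Each is nondecreasing and satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\ge1/3,\qquad\Gamma(1)=1,\qquad \Gamma(y+\delta)\le\Gamma(y)+\delta^{3/4}\quad(0\le\delta\le1).
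\end{equation}

\begin{lemma}\label{lem:main}
Fix $S$, $\kappa$, $\omega$, and a linear cut $h^*$ with $m=\gamma(h^*)\ge\beta$ and $p=S(h^*)>0$. With probability at least $0.99$, the list contains a classifier $h$ with
\begin{equation}\label{eq:good}
\frac{S(h)}p\ge\Gamma\Big(\frac{\gamma(h)}m\Big)-\frac Ck .
\end{equation}
\end{lemma}

Section~\ref{sec:upper} is devoted to this lemma. To apply it, we check that every level curve of AMS lies below one of the curves $\Gamma$.

\begin{lemma}\label{lem:level}
For $h^*$ as above there are $\kappa\in[0,2/3]$ and $\omega\in(0,1]$ such that, for all $y>0$ and $\theta\in[0,1]$,
\[
\ams\big(\theta\,\Gamma(y)\,s(h^*),\ N_bmy+\breg\big)\ge\theta\,\ams(h^*).
\]
\end{lemma}

\begin{proof}
The ratio $A(\rho)/\rho^2=\int_0^1\frac{1-a}{1+a\rho}\,da$ is decreasing, so
\begin{equation}\label{eq:scale}
\ams(\theta s,b)\ge\theta\,\ams(s,b).
\end{equation}
It therefore suffices to treat $\theta=1$. Write the level curve through $h^*$ as $(s,b)=(s(h^*)Y(z),\,b(h^*)z)$ for $z>0$, so that $Y(1)=1$. At a point with $s/b=\rho$, its slope $ds/db$ is
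\[
D(\rho)=\frac{\rho}{\log(1+\rho)}-1=\int_0^1\big((1+\rho)^a-1\big)\,da .
\]
We have $0<D(\rho)\le\rho/2$, and hence $0<zY'/Y\le1/2$. This gives $Y(z)\le\max(1,\sqrt z)$, and $d\log\rho/d\log z\le-1/2$ along the curve.

Next, $\rho(1+\rho)^{a-1}\ge(1+\rho)^a-1$ for $a\in[0,1]$. Together with Chebyshev's integral inequality, this gives
\[
\rho D'(\rho)\ge\int_0^1a\big((1+\rho)^a-1\big)\,da\ge D(\rho)/2 .
\]
Thus $z^{1/4}Y'(z)$ is nonincreasing. Integrating from $1$ in either direction gives $Y(z)\le1+\kappa(z^{3/4}-1)$ with $\kappa=\frac43Y'(1)\le\frac23$.

Take $\omega=N_bm/b(h^*)$. The background $N_bmy+\breg$ corresponds to $z=1-\omega+\omega y\le\max(1,y)$, and so $Y(z)\le\Gamma(y)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\varepsilon,\beta\in(0,1/2]$ and $k_0=1/\varepsilon+\log(1/\beta)$. There is an SQ algorithm with running time and inverse tolerance $d^{O(k_0)}2^{\poly(k_0)}$ which, for every signal distribution and all $N_s,N_b,\breg$, outputs with probability at least $0.9$ a classifier $\hat h$ with
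\[
\ams(\hat h)\ge(1-\varepsilon)\,\ams^*_\beta .
\]
\end{theorem}

\begin{proof}
Run the cascade with $k$ of order $k_0$, with a large constant factor. For every listed $h$, obtain estimates $\hat S(h)$ and $\hat\gamma(h)$ with error at most $\delta=\beta/k^2$. The latter come from Monte Carlo sampling, and are all accurate with probability $0.99$. Output the classifier that maximizes
\[
\ams\big(N_s(\hat S(h)-\delta)_+,\ N_b(\hat\gamma(h)+\delta)+\breg\big).
\]
This score never exceeds $\ams(h)$, so it is enough to find one listed classifier with a high score.

Fix a cut $h^*$ with $m\ge\beta$ and $\ams(h^*)\ge(1-\varepsilon/2)\ams^*_\beta$, and take $h$ from Lemma~\ref{lem:main}, with $\kappa,\omega$ from Lemma~\ref{lem:level}. We may assume $S(h)\ge\beta/4$. This follows from \eqref{eq:good} if $p\ge\beta$, and otherwise $h\equiv1$ satisfies \eqref{eq:good}. Put $y=\gamma(h)/m+2/k^2$. Then $\hat\gamma(h)+\delta\le my$, and by \eqref{eq:Gamma},
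\[
\hat S(h)-\delta\ge(1-8/k^2)S(h)\ge(1-O(1/k))\,\Gamma(y)\,p .
\]
By Lemma~\ref{lem:level}, the score of $h$ is at least $(1-O(1/k))\ams(h^*)$.
\end{proof}

For the regularized metric of the Challenge, $\breg>0$, the theorem covers \emph{all} linear cuts. Take $\beta=\min(1/2,\varepsilon\breg/N_b)$. Loosening a cut of smaller efficiency to efficiency $\beta$ multiplies $b$ by at most $1+\varepsilon$. By \eqref{eq:scale} and homogeneity, this reduces AMS by a factor of at most $\sqrt{1+\varepsilon}$. The exponent of $d$ becomes $O(1/\varepsilon+\log(2+N_b/\breg))$.

Both terms in the exponent are necessary. In the next two theorems $\breg=0$.

\begin{theorem}\label{thm:sq}
There is $c>0$ with the following property. Let $\varepsilon,\beta\le c$ and $d\ge k_0^2$, and let $N_s/N_b$ be small enough in terms of $\varepsilon$ and $\beta$. Any SQ algorithm that achieves $\ams(\hat h)\ge(1-\varepsilon)\ams^*_\beta$ with probability $2/3$ for every signal makes more than $d^{ck_0}$ queries or uses tolerance below $d^{-ck_0}$.
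\end{theorem}

Hence, for $d$ large in terms of $\varepsilon$ and $\beta$, the SQ complexity of the problem is
\[
d^{\,\Theta(1/\varepsilon+\log(1/\beta))}.
\]
Finally, a single logistic regression cannot attain this exponent, whatever its features.

\begin{theorem}\label{thm:logistic}
There is $c>0$ with the following property. Let $\varepsilon\le c$ and $d\ge\varepsilon^{-4}$. Let $\F\subset L_1(\gamma)$ be a linear space that contains the constants and has dimension at most $d^{c/\varepsilon^2}$. Then there are yields and a signal distribution for which $L_{\log}$ has a unique minimizer $f$ in $\F$, and
\[
\sup_\theta\ams\big(\one[f\ge\theta]\big)\le(1-\varepsilon)\,\ams^*_{1/3}.
\]
\end{theorem}

\section{Proof of Lemma \ref{lem:main}}
\label{sec:upper}

We show that each stage either lists a classifier satisfying \eqref{eq:good}, which we call \emph{good}, or has a chance, independent of $d$, of turning towards $h^*$. We begin with three facts about Gaussian space. Throughout, $C_0$ is large enough that each quantity of the form $k^{O(1)}e^{-ck}/\beta$ that occurs is at most $1$.

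\paragraph{Majorizing a threshold by a polynomial.}

\begin{lemma}\label{lem:majorant}
There are constants $C_1,c_1>0$ such that, with $\ell=C_1/\sqrt k$, every $z_0\in[-\infty,\infty)$ has a polynomial $P\ge\one[z\ge z_0]$ of degree at most $k$ with
\[
\gamma(P)\le\tail(z_0-\ell)+e^{-c_1k}.
\]
\end{lemma}

\begin{proof}
We use two classical results. Let $H_j$ be the orthonormal Hermite polynomials and let $\Lambda(z)=1/\sum_{j<k/2}H_j(z)^2$. The Markov--Stieltjes construction \cite[Section I.5]{Freud} gives a polynomial $P\ge\one[z\ge z_0]$ of degree at most $k$ with $\gamma(P)\le\tail(z_0)+\Lambda(z_0)$. Moreover, $\Lambda(z)\le C_2\varphi(z)/\sqrt k$ for $|z|\le\sqrt{k/2}$, with an absolute $C_2\ge1$ \cite[Theorem 1.1]{LL}.

Take $C_1=5C_2$. We may assume $\ell\le1/2$. If $|z_0|\le1/\ell$, then
\[
\tail(z_0-\ell)-\tail(z_0)\ge\ell\varphi(z_0)e^{-3/2}\ge\Lambda(z_0).
\]
If $z_0>1/\ell$, use the polynomial for $1/\ell$, whose mean is at most $\tail(1/\ell-\ell)\le e^{-1/(8\ell^2)}$. If $z_0<-1/\ell$, use $P=1$.
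\end{proof}

\paragraph{A random threshold pays for its loosening.}

\begin{lemma}\label{lem:gain}
Let $a,\alpha>0$ with $a^2+\alpha^2=1$, and let $m=\tail(t)\ge\beta$. For a standard normal $\zeta$, put
\[
X=\frac1m\,\tail\Big(\frac{t-\alpha(\zeta+\ell)}a\Big).
\]
Then $\E X\le2$, and $\E(1-\omega+\omega X)^{3/4}\le1+O(1/k)$ for every $\omega\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\nu=\varphi/\tail$. A standard normal conditioned to exceed $z$ has mean $\nu(z)$ and variance $1-\nu'(z)$, where $0<\nu'<1$. Jensen's inequality, applied to its moment generating function, gives $\nu(t)\le\sqrt{2\log(1/m)}$. Put $t'=t-\alpha\ell$ and $\mu=\alpha\nu(t')$. The choice of $C_0$ ensures $\ell\mu\le1/64$. Therefore
\[
1\le\E X=\frac{\tail(t')}{\tail(t)}=\exp\int_{t'}^t\nu\le e^{\ell\mu+\ell^2}\le1+2\ell\mu+2\ell^2\le2 .
\]

Let $U$ be an independent standard normal. Then $X/\E X$ is the density, relative to $N(0,1)$, of the law of $\zeta$ given $aU+\alpha\zeta\ge t'$. This law has mean $\mu$ and variance at most $1$. Put $X'=1-\omega+\omega X$ and $Y=X'/\E X'$. The density $Y$ mixes that law with $N(0,1)$, giving the former a weight $\omega'\ge\omega$. So $\E[\zeta Y]=\omega'\mu$ and $\E[\zeta^2Y]\le1+\omega'\mu^2$. By Cauchy--Schwarz,
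\[
\omega'\mu=\E\big[\zeta(\sqrt Y+1)(\sqrt Y-1)\big]\le2\sqrt{1+\omega'\mu^2}\;\|\sqrt Y-1\| .
\]
It follows that $2(1-\E\sqrt Y)=\|\sqrt Y-1\|^2\ge\frac18\min(\omega^2\mu^2,\omega)$. Since $\E Y^{3/4}\le(\E\sqrt Y)^{1/2}$, we obtain
\[
\log\E (X')^{3/4}\le2\ell\omega\mu+2\ell^2-\tfrac1{32}\min(\omega^2\mu^2,\omega)\le34\ell^2 .
\]
The last step uses $2\ell\omega\mu\le\omega/32$ and $2\ell\omega\mu\le\omega^2\mu^2/32+32\ell^2$.
\end{proof}

\paragraph{Directions that the gradient does not reveal.}
The next bound involves only the $L_1$ norm of $P$, which is what Lemma~\ref{lem:majorant} controls.

\begin{lemma}\label{lem:gradient}
Let $g$ be a polynomial of degree at most $k$ on a standard Gaussian space, and let $v$ be a unit vector. Suppose that $E=\{|\partial_vg|>k^{-4}|\nabla g|\}$ has probability at most $e^{-k^3}$. Then every univariate polynomial $P$ of degree at most $k$ satisfies
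\[
\big|\mathrm{Cov}\big(g(x),P(v\cdot x)\big)\big|\le k^{-2}\|g\|\,\|P\|_1 .
\]
\end{lemma}

\begin{proof}
Assume $\|g\|=1$ and write $Z=v\cdot x$. Let $F(z)$, $D(z)$ and $B(z)$ be the $L_2$ norms of $g$, $\partial_vg$ and $\one_E\partial_vg$ conditional on $Z=z$. Outside $E$, $|\partial_vg|$ is at most $2k^{-4}$ times the length of the gradient in the remaining coordinates. By \eqref{eq:hyper},
\[
D(z)\le2k^{-7/2}F(z)+B(z).
\]
Also $\|B\|\le\|\partial_vg\|_4\,e^{-k^3/4}\le C^ke^{-k^3/4}$, so $\int_{-k}^kB\le\|B\|/\varphi(k)\le e^{-k}$.

Put $V=\int_{-k}^kD$. On $[-k,k]$, both $F$ and $G(z)=\E[g\mid Z=z]$ oscillate by at most $V$. As $\|F\|=1$, we have $F\le2+V$ on this interval. Thus $V\le4k^{-5/2}(2+V)+e^{-k}$, which gives $V\le10k^{-5/2}$. In particular $|G(0)|\le F(0)\le3$, and $\|G-G(0)\|\le4$.

The covariance equals $\E[(G(Z)-G(0))(P(Z)-\E P(Z))]$. Splitting at $|Z|=k$ and using H\"older's inequality, we bound its absolute value by
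\[
2V\|P\|_1+8\|P\|_4\Pr(|Z|>k)^{1/4}\le\big(20k^{-5/2}+C^ke^{-k^2/8}\big)\|P\|_1\le k^{-2}\|P\|_1 .\qedhere
\]
\end{proof}

\paragraph{What the logistic fit provides.}
Let $h^*=\one[w\cdot x\ge t]$ and $\bar S=S/p$, so that $\bar S(h^*)=1$. If $p\le\sqrt m$, then $h\equiv1$ is good. We may therefore assume
\begin{equation}\label{eq:mass}
\bar S(1)\le1/\sqrt m .
\end{equation}
With probability at least $1/(k+1)$, a run draws $\lambda$ such that $\bar\lambda=\lambda p$ lies in $[m/(6k^2),\,m/(3k^2)]$. Consider a stage of such a run, and suppose that none of its classifiers $\{f\ge2^{-i}\}$ is good.

Let $q=\one_\Omega/(1+e^{k(f-2)})$. Then $0\le q\le1$, and $1-q\le e^{-k}$ outside $R$. The stopping rule of the fit says that
\begin{equation}\label{eq:stationary}
\big|\langle f,P\rangle-\bar\lambda\,\bar S(qP)\big|\le e^{-k^2}\|P\|\qquad\text{for all }P\in\F_u .
\end{equation}

For $\theta\in[\sqrt m,1]$, round $\theta$ down to a power of two. The corresponding classifier is not good, so $\Gamma(y)\le1+\sqrt y$ and Chebyshev's inequality give $\bar S(f\ge\theta)\le1+2\|f\|/(\theta\sqrt m)$. For smaller $\theta$ we use \eqref{eq:mass}. Since $qf\le3\min(f_+,1)$,
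\[
\bar S(qf)\le3\int_0^1\bar S(f\ge\theta)\,d\theta\le3\Big(2+\frac{\|f\|}{\sqrt m}\log\frac1m\Big).
\]
Taking $P=f$ in \eqref{eq:stationary}, we find that $T=k\|f\|/\sqrt m$ satisfies $T^2\le2+T$. Hence $T\le2$, and
\begin{equation}\label{eq:norm}
\|f\|/\bar\lambda\le12k/\sqrt m,\qquad\gamma(R)\le\|f\|^2+e^{-k}\le5m/k^2 .
\end{equation}
Thus the fit discounts the signal essentially only on $R$, and $R$ is cheap to select. For every classifier $g$ we have, pointwise,
\begin{equation}\label{eq:union}
1-q+qg\le\one_{g\cup R}+e^{-k}.
\end{equation}

\paragraph{When a stage lists a good classifier.}
Continue with the same stage and suppose that $a=u\cdot w>0$. Write $w=au+\alpha v$, with $\alpha\ge0$ and $v\perp u$ a unit vector. Put $U=u\cdot x$ and $Z=v\cdot x$. We claim that the stage lists a good classifier in each of two cases.

\emph{Case 1: $\alpha\le e^{-k}$.} Let $g$ be the union of the slabs that meet $\{aU\ge t-e^{-k/2}\}$. Then $h^*\le g+e^{-k}Z^2$, and
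\[
\gamma(g)\le\tail(t-2e^{-k/2})+\tail(e^{k/2})+1/M\le m(1+2/k^2).
\]
By \eqref{eq:stationary} and \eqref{eq:norm}, $\bar S(qZ^2)=O(k/\sqrt m)$. Combining $h^*\le1-q+qh^*$ with \eqref{eq:union} and \eqref{eq:mass} gives $\bar S(g\cup R)\ge1-O(1/k)$. As $\gamma(g\cup R)\le m(1+7/k^2)$, the listed classifier $g\cup R$ is good by \eqref{eq:Gamma}.

\emph{Case 2: $\alpha>0$, and every $f_J$ satisfies the hypothesis of Lemma~\ref{lem:gradient} for $v$.} Put $z_J=(t-a\sup J)/\alpha$, and let $P_J$ be the polynomial of Lemma~\ref{lem:majorant} for $z_J$. Define $P,\bar P\in\F_u$ to be $P_J(Z)$ and $\gamma(P_J)$, respectively, on slab $J$. Then $P\ge h^*$.

For a standard normal $\zeta$, let $g_\zeta$ be the union of the slabs with $z_J\le\zeta+\ell$. The classifier $h_\zeta=g_\zeta\cup R$ is listed. With $X$ as in Lemma~\ref{lem:gain},
\[
\bar P\le\E_\zeta\, g_\zeta+e^{-c_1k},\qquad\gamma(g_\zeta)\le mX+1/M .
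\]
In particular, $\|\bar P\|\le\sqrt{3m}+e^{-c_1k}\le3\sqrt m$. As $P_J\ge0$, we have $\|P_J\|_1=\gamma(P_J)$. Since $U$ is independent of the projection of $x$ onto $u^\perp$, Lemma~\ref{lem:gradient} and Cauchy--Schwarz give
\[
\langle f,P-\bar P\rangle=\frac1M\sum_J\mathrm{Cov}\big(f_J,P_J(Z)\big)\le k^{-2}\|f\|\,\|\bar P\| .
\]
By \eqref{eq:hyper}, $\|P-\bar P\|\le C^k$. So \eqref{eq:stationary} and \eqref{eq:norm} yield $\bar S(qP)\le\bar S(q\bar P)+O(1/k)$. Using \eqref{eq:mass} and \eqref{eq:union}, we conclude that
\[
1=\bar S(h^*)\le\bar S(1-q+qP)\le\E_\zeta\,\bar S(1-q+qg_\zeta)+O(1/k)\le\E_\zeta\,\bar S(h_\zeta)+O(1/k).
\]
On the other hand, $\gamma(h_\zeta)/m\le X+6/k^2$. By \eqref{eq:Gamma} and Lemma~\ref{lem:gain},
\[
\E_\zeta\,\Gamma\big(\gamma(h_\zeta)/m\big)\le1+O(1/k).
\]
Comparing the last two displays shows that some $h_\zeta$ is good.

\paragraph{Finishing the proof.}
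Consider a stage with the right $\lambda$ and $a>0$ that lists no good classifier. Neither case applies. So $\alpha>e^{-k}$, and with probability at least $e^{-k^3}/M$ the turn draws a vector $n\perp u$ with $|n\cdot v|\ge k^{-4}$. Then $|n\cdot w|\ge\delta:=\alpha k^{-4}$.

Let $\tau_0=\min(1,\delta/a)$. With probability $\tau_0/4\ge\delta/4$, the step $\tau$ has the sign of $n\cdot w$ and $|\tau|\in[\tau_0/2,\tau_0]$. The new value $a'$ of $u\cdot w$ is then positive, and
\[
a'^2-a^2\ge\frac{2a|\tau|\delta+\tau^2\delta^2-a^2\tau^2}{1+\tau^2}\ge\frac{a|\tau|\delta+\tau^2\delta^2}2\ge\frac{\delta^2}8 .
\]
Thus, with conditional probability at least $e^{-2k^3}$, the stage multiplies $\alpha^2$ by at most $1-k^{-8}/8$. After $k^{10}-1$ such turns in a row, Case 1 applies.

A run starts with $a>0$ and the right $\lambda$ with probability at least $1/(2k+2)$. It therefore lists a good classifier with probability at least $e^{-2k^{13}}/(2k+2)$. One of the $\lceil e^{k^{14}}\rceil$ runs succeeds with probability at least $0.99$. \qed

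\section{Proofs of Theorems \ref{thm:sq} and \ref{thm:logistic}}
\label{sec:lower}

All signals in this section have a bounded density $r$ with respect to $\gamma$. Put
\[
\SI_r(h)=\gamma(rh)/\sqrt{\gamma(h)},
\]
with value $0$ if $\gamma(h)=0$. Since $A(\rho)\sim\rho^2/2$ at $0$, we have $\ams(h)=(1+o(1))N_sN_b^{-1/2}\,\SI_r(h)$ uniformly in $h$ as $N_s\|r\|_\infty/N_b\to0$. So we may work with $\SI$.

\paragraph{Hidden directions.}
Call $G\colon\R^2\to\R$ \emph{$K$-hidden} if $\|G\|\le4$ and each $G(x_1,\cdot)$ is orthogonal to the polynomials of degree below $K$. For $v$ uniform on the unit sphere of $e_1^\perp$, put $g_v(x)=G(x_1,v\cdot x)$. If $K\ge2$ and $d>K^2$, then
\begin{equation}\label{eq:hidden}
\E_v\langle\chi,g_v\rangle^2\le16\,d^{-K/5}\|\chi\|^2\qquad\text{for all }\chi\in L_2(\gamma).
\end{equation}
To see this, expand $G$ in Hermite polynomials of its second argument, which gives $|\langle g_v,g_{v'}\rangle|\le16|v\cdot v'|^K$. For independent $v,v'$ we have $\E(v\cdot v')^{2K}\le(K/(d-1))^K$. The operator $\E_v\,g_v\otimes g_v$ thus has Hilbert--Schmidt norm at most $16(K/(d-1))^{K/2}\le16d^{-K/5}$.

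\paragraph{An oscillating function.}
For even $K$, put $\sigma=K^{-1/2}$ and
\[
W(z)=(-1)^i\binom K{K/2+i}\Big/\binom K{K/2}\qquad\text{for }z\in[i\sigma,(i+1)\sigma),\ |i|\le K/2,
\]
with $W=0$ elsewhere. This function has three properties.
\begin{itemize}
\item $\int WP\,dz=0$ whenever $\deg P<K$, because $W$ is a $K$-th finite difference.
\item $W=1$ on $[0,\sigma)$, and $\int_0^\infty W\,dz=\sigma/2$, because its values are symmetric in $i$ and sum to zero.
\item $|W(z-z_0)|\le C_3\varphi(z)$ for $|z_0|\le1$ and an absolute $C_3$. Indeed, on the $i$-th interval $|W|\le e^{-i^2\sigma^2}$ and $z^2/2\le i^2\sigma^2+4$.
\end{itemize}

\paragraph{Proof of Theorem \ref{thm:sq}.}
Suppose that $r_0$ is a density, $G$ is $K$-hidden, and $r_v=r_0+g_v\ge0$. Consider an algorithm with at most $d^{K/20}$ queries of tolerance at least $\tau=d^{-K/20}$. Answer its queries with their values under $r_0$. For fixed internal randomness, the queries and the output $\hat h$ do not depend on $v$. Apply \eqref{eq:hidden} to the queries and to $\hat h/\sqrt{\gamma(\hat h)}$. With probability at least $1-32d^{-K/20}$ over $v$, all the answers are valid for $r_v$, and
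\[
\SI_{r_v}(\hat h)\le I_0+\tau,\qquad\text{where }I_0=\sup_h\SI_{r_0}(h)
\]
and the supremum is over all classifiers. For large $K$, therefore, some $v$ forces this outcome with probability above $1/2$. It remains to construct instances in which a linear cut does better. We give one with $K$ of order $1/\varepsilon$ and one with $K$ of order $\log(1/\beta)$. The one with larger $K$ proves the theorem.

\emph{The term $1/\varepsilon$.} Let $r_0(x)=\delta+2(1-\delta)\Phi(x_1/\delta)$. Fix the constant $\delta>0$ so small that $\SI_{r_0}(\{x_1\ge0\})>1$. By the Neyman--Pearson lemma, $I_0$ is the supremum over the cuts $\{x_1\ge t\}$. Their values tend to $1$ as $t\to-\infty$ and to $0$ as $t\to\infty$, so $I_0$ is attained at a finite $t_0$. For $\alpha\in(0,1]$, put
\[
G(x_1,z)=\delta\,\one[|x_1-t_0|\le\alpha]\,\frac{W(z-(t_0-x_1)/\alpha)}{C_3\varphi(z)},\qquad h_v=\one[x_1+\alpha\,v\cdot x\ge t_0].
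\]
Then $G$ is $K$-hidden and $r_v\ge0$. The second property of $W$ gives $\gamma(g_vh_v)\ge c\alpha\sigma$.

The signal and background masses of $\{x_1\ge t\}$ under $r_0$ have bounded second derivatives in $t$, and $v\cdot x$ is centered and independent of $x_1$. Hence $\SI_{r_0}(h_v)\ge I_0-C\alpha^2$, and $\gamma(h_v)$ is bounded below by a constant, so $\gamma(h_v)\ge\beta$. Taking $\alpha$ to be a small multiple of $\sigma$ gives
\[
\SI_{r_v}(h_v)\ge I_0+c\alpha\sigma-C\alpha^2\ge(1+c'/K)I_0 .
\]
This exceeds $(I_0+\tau)/(1-2\varepsilon)$ when $K$ is a small multiple of $1/\varepsilon$ and $\varepsilon$ is small.

\emph{The term $\log(1/\beta)$.} Let $r_0=1$, so $I_0=1$. Choose $t$ with $\tail(t)=\beta$, and $K$ of order $\log(1/\beta)$ with $3\cdot6^K\beta^{1/4}\le1$. If $\deg P<K$, then H\"older's inequality and \eqref{eq:hyper} give
\[
3\beta^{-1/2}\,\big|\gamma(P\,\one[z\ge t])\big|\le3\beta^{1/4}\|P\|_4\le\|P\|_1 .
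\]
By the Hahn--Banach theorem, there is $\psi$ with $|\psi|\le1$ such that $G=3\beta^{-1/2}\one[z\ge t]-\psi(z)$ is $K$-hidden. Then $r_v\ge0$, and $\SI_{r_v}(\{v\cdot x\ge t\})\ge3$. \qed

\paragraph{Proof of Theorem \ref{thm:logistic}.}
We construct two signals that have the same logistic minimizer but require cuts that cross. Choose an even $K$ of order $1/\varepsilon^2$ with $\varepsilon\le c_2\sigma$, where $c_2$ is a small constant. Then $\sigma\to0$ as $\varepsilon\to0$. We may assume $N=\dim\F\le d^{K/40}$.

\emph{Two crossing cuts.} With $Z=v\cdot x$, let $h_\pm=\one[Z\ge\frac\sigma2(1\mp x_1)]$. The wedge $\{h_+\ne h_-\}$ has mass $O(\sigma)$. Its part with $|x_1|\le1$, which we call the \emph{core}, lies in $\{0\le Z<\sigma\}$. The core has two halves, each of mass at least $c_3\sigma$. On one, $x_1>0$ and $h_+>h_-$. On the other, $x_1<0$ and $h_+<h_-$.

Let $r_0$ equal $8$ where $h_+=h_-=1$, equal $4$ on the wedge, and equal $1$ elsewhere. Put
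\[
g_v=\mathrm{sgn}(x_1)\,\one[|x_1|\le1]\,\frac{W(Z)}{2C_3\varphi(Z)},\qquad r_\pm=r_0\pm g_v .
\]
We leave these densities unnormalized, which does not affect ratios of $\SI$. We have $|g_v|\le1/2$ everywhere and $|g_v|\ge c_4>0$ on the core. Also $\gamma(h_\pm)=\frac12+O(\sigma)$ and $\gamma(r_\pm h_\pm)=4+O(\sigma)$.

Fix a sign, and suppose that
\begin{equation}\label{eq:near}
\SI_{r_\pm}(h)\ge(1-3c_2\sigma)\,\SI_{r_\pm}(h_\pm).
\end{equation}
Write $s=\gamma(r_\pm h)$ and $b=\gamma(h)$. Since $s\le9b$, we have $b\ge1/4$. Outside the wedge, $r_\pm\ge7$ on $h_\pm$ and $r_\pm\le2$ on its complement. Therefore
\[
s\le\min\big(\tfrac12+7b,\ 3+2b\big)+O(\sigma).
\]
On $[1/4,1]$, this minimum divided by $\sqrt b$ has its unique maximum at $b=1/2$. So \eqref{eq:near} forces $(s,b)\to(4,1/2)$, and $\rho=s/b\to8$, as $\sigma\to0$. Convexity of $s^2/b$ gives
\[
\SI_{r_\pm}(h_\pm)^2-\SI_{r_\pm}(h)^2\ge2\rho\,\gamma\big((r_\pm-\rho/2)(h_\pm-h)\big).
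\]
For small $\sigma$, the integrand is nonnegative outside the wedge and at least $\frac{c_4}2|h_\pm-h|$ on the core. On the rest of the wedge it is $o(1)$. Hence $h$ and $h_\pm$ differ within the core on a set of mass $O(c_2\sigma)+o(\sigma)$. For small $c_2$ and $\sigma$, this is less than $c_3\sigma/2$.

Two nested classifiers cannot be this close to $h_+$ and $h_-$, respectively, because on one half of the core every point is an error for at least one of them. Thus no score has thresholds satisfying \eqref{eq:near} for both signs.

\emph{A common logistic minimizer.} By Auerbach's lemma and the Hahn--Banach theorem, $\F$ has a basis $\chi_1,\dots,\chi_N$ with $\|\chi_j\|_1=1$, and there are functions $|\psi_i|\le1$ with $\langle\psi_i,\chi_j\rangle=\one[i=j]$. The set $E=\{\sum_j|\chi_j|\le N/\sigma^2\}$ satisfies $\gamma(E^c)\le\sigma^2$. By \eqref{eq:hidden}, we can fix $v$ such that
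\[
\sum_j|\langle g_v\one_E,\chi_j\rangle|\le4N^2\sigma^{-2}d^{-K/10}<\sigma^2 .
\]

Take $N_b=1$, and let the signal measure $N_sS$ have density $\vartheta r_0$, for a small $\vartheta>0$. The loss $L_{\log}$ is strictly convex and coercive on $\F$. With $\eta=1/(1+e^{-f})$, its minimizer $f$ is characterized by
\begin{equation}\label{eq:score}
\big\langle\eta-\vartheta r_0(1-\eta),\ \chi\big\rangle=0\qquad\text{for all }\chi\in\F .
\end{equation}
Taking $\chi=1$ gives $\gamma(\eta)\le8\vartheta$. So the mass of $E_\vartheta=\{\eta\le\sqrt\vartheta\}$ tends to $1$ as $\vartheta\to0$, and the matrix $\langle\psi_i\one_{E_\vartheta},\chi_j\rangle$ tends to the identity. For small $\vartheta$ we can therefore solve for coefficients $a_i$, with $\sum_i|a_i|\le\sigma^2$, such that
\[
g'=\frac{\one_{E_\vartheta}}{1-\eta}\Big(g_v\one_E-\sum_ia_i\psi_i\Big)
\]
satisfies $\langle(1-\eta)g',\chi\rangle=0$ for all $\chi\in\F$. For small $\vartheta$ we also have $|g'|\le3/4$ and $\|g'-g_v\|_1\le2\sigma^2$.

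Equation \eqref{eq:score} remains true with $r_0\pm g'$ in place of $r_0$. Hence $f$ is the unique logistic minimizer for both signal measures $\vartheta(r_0\pm g')\gamma$.

Suppose that for each of these signals some threshold of $f$ had AMS at least $(1-\varepsilon)\ams(h_\pm)$. These classifiers have background mass at least $1/4$, so replacing $g'$ by $g_v$ changes their $\SI$, and that of $h_\pm$, by $O(\sigma^2)$. For small $\vartheta$ they would satisfy \eqref{eq:near} for both signs, which is impossible. Since $\gamma(h_\pm)\ge1/3$, one of the two signals proves the theorem. \qed

\section{Generalization beyond AMS}
\label{sec:general}

Theorem~\ref{thm:upper} uses only the monotonicity of AMS and Lemma~\ref{lem:level}. The same cascade therefore serves every monotone metric for which that lemma holds. One example is $s/(a+\sqrt b)$ with $a\ge0$ and $\breg=0$, which covers both $s/\sqrt b$ and Punzi's figure of merit \cite{Punzi}. This metric is linear in $s$, and its normalized level curves are $1-\theta+\theta\sqrt y$ with $\theta\in[0,1]$. As $\sqrt y\le\frac13+\frac23y^{3/4}$, they lie below $\Gamma$ with $\omega=1$ and $\kappa=2\theta/3$.

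Curvature cannot be dispensed with. Take the signal density $1+W(v\cdot x)/(C_3\varphi(v\cdot x))$. The cut $h=\{v\cdot x\ge0\}$ has $S(h)-\gamma(h)=1/(2C_3\sqrt K)$. By the argument for Theorem~\ref{thm:sq}, an SQ algorithm of complexity $d^{K/20}$ can be forced to output a classifier with $S(\hat h)-\gamma(\hat h)\le d^{-K/20}$. In the present model, therefore, optimizing balanced accuracy to within $\varepsilon$ has SQ complexity $d^{\Omega(1/\varepsilon^2)}$, as it does under Gaussian marginals \cite{DKPZ}.

Three questions remain open. The factor $2^{\poly(k)}$ makes the cascade impractical as stated, and we do not know whether it can be removed. Theorem~\ref{thm:logistic} concerns the logistic loss with the physical class proportions, as in \cite{K14}, and does not cover rebalanced versions. Finally, the proof of Lemma~\ref{lem:main} relies on the independence of orthogonal Gaussian projections, and other backgrounds will need a substitute for it.

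\end{document}
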